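\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\Pen}{Pen}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}

\title{The Price of Nonnegative Weights in Regularized Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Regression estimators, including optimally regularized ones, can put negative
  weight on some treatment effects. We determine how much precision is lost by
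  ruling this out. With $n$ units assigned by fair coin flips and $k$ linearly
  independent controls, least squares has expected information $n-k$. We show
  that the best unbiased linear estimator with nonnegative weights has expected
  information at least $n-2k$ for every matrix of controls, and we find the
  exact infimum for each $n$ and $k$. The bound extends to quadratic penalties,
  with effective degrees of freedom in place of $k$, and it holds with high
  probability up to a term of order $o(n)$. With arbitrary unknown propensity
  scores, the expected shortfall from the semiparametric bound is at most
  $4(k+1)$, without conditions on overlap or leverage. A similar bound, with an
  extra logarithm, holds for every seminorm penalty, including the $\ell_1$
  penalty.
\end{abstract}

\section{Introduction}

Consider a binary treatment $w_i\in\{-1,1\}$ whose effect differs across units,
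\begin{equation}\label{eq:model}
  Y_i=w_i\tau_i+z_i'\gamma+\varepsilon_i,\qquad i=1,\dotsc,n.
\end{equation}
The $k$ controls $z_i$ may be numerous, and their coefficients satisfy
$\Pen(\gamma)\le C$ for some seminorm $\Pen$. For constant effects,
\citet[henceforth AKK]{akk} show that the best linear estimator instruments for
$w_i$ with the residual from a penalized propensity score regression. When the
effects vary, the same estimator $a'Y$ targets $\sum_i a_iw_i\tau_i$, and AKK
(Theorem A.1) prove that no other weighting of the effects admits a better
linear estimator. The weights $a_iw_i$ add up to one, but, as AKK point out,
they need not be positive. The target can then be negative even though the
treatment helps every unit.

The direct remedy is to optimize subject to $a_iw_i\ge0$. We ask what this
constraint costs. There is reason to fear that the cost is large and erratic.
The constraint discards units whose treatment is predicted too well, refitting
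without them can push out further units, and the process can consume the whole
sample. For example, take $k=0.51n$ unrestricted controls in general position
and assign treatment by fair coin flips. Least squares keeps about half of the
information in the sample. Yet by the theorem of \citet{cover}, with probability
tending to one, no unbiased linear estimator has nonnegative weights.

We show that the cost nonetheless obeys a simple bound that holds for all
designs. Define the \emph{information} of an estimator as the error variance
divided by its worst-case mean squared error (MSE), so that the best attainable
information is $n$ when there are no controls. Under fair coin flips, least
squares has expected information $n-k$. Our main result is that the best
estimator with nonnegative weights has expected information at least $n-2k$:
\emph{the constraint costs at most one more degree of freedom per control}. The
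exact infimum over all $n\times k$ matrices of controls is $2E(B_n-k)_+$, where
$B_n$ is binomial$(n,1/2)$. The bound $n-2k$ also holds with high probability,
up to $o(n)$. Thus, if $k/n\to\kappa<1/2$, the constraint lengthens confidence
intervals (CIs) by a factor of at most $\sqrt{(1-\kappa)/(1-2\kappa)}$, and some
designs attain this factor. Under a quadratic penalty, the same bounds on
information hold with the effective degrees of freedom in place of $k$.

We then allow each unit its own unknown treatment probability. The natural
benchmark is now $\sum_i\var(w_i)$, the information bound of the partially
linear model. The expected shortfall from it is at most $4(k+1)$, however close
the probabilities are to zero or one and however they depend on the controls.
The constant cannot be lowered below $2$. Finally, we treat arbitrary seminorm
penalties. Under fair coin flips, the constrained estimator is asymptotically
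efficient exactly when the unconstrained one is, for every sequence of designs
and penalties. Under the $\ell_1$ penalty it attains AKK's rate of convergence.

Negative regression weights have been studied by \citet{dcdh}, \citet{cz} and
\citet{ghk}, among others. Choosing the estimand for the sake of precision goes
back to \citet{crump}. Estimators of the kind we analyze are not new:
\citet{zubi} minimizes variance over nonnegative balancing weights, \citet{ks}
optimize the weights jointly with the estimand, and \citet{ti} connect such
weights to support vector machines. \citet{arbour} describe the tradeoff that a
sign constraint creates and propose to soften the constraint. Our contribution
is to bound its cost. The closest results we know of either show that the
constraint is asymptotically slack \citep[e.g.,][]{irish}, or locate the point
at which the two treatment groups become linearly separable, so that it is
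infeasible \citep{cover,candessur}. Our bounds cover the range in between, in
finite samples and without assumptions on the controls.

The main step in the proof shows that the set of units with nonzero weight is
stochastically larger than a random half of the sample. For this we borrow the
linear algebra method used to prove the Sauer--Shelah lemma \citep{fp,smolensky}.
We combine it with a covariance formula for degrees of freedom in the spirit of
\citet{efron}. The high-probability bound rests on the influence theorem of
\citet{kkl}.

Section~\ref{sec:method} defines the estimators. Section~\ref{sec:theory} states
the bounds, and Section~\ref{sec:comparison} compares them with other responses
to negative weights. Proofs are in the appendix.

\section{Method}\label{sec:method}

\subsection{Setup}

Let $Z$ be the $n\times k$ matrix with rows $z_i'$. It is fixed and arbitrary.
The effects $\tau_i$ are unrestricted, and $\gamma$ lies in
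$\Gamma=\{\gamma\in\R^k\colon\Pen(\gamma)\le C\}$, where $0<C<\infty$. The
choice $\Pen\equiv0$ leaves the controls unrestricted, and we call this case the
long regression. Given $w$, the errors have mean zero and variance matrix
$\sigma^2I_n$.

As in AKK, bias and variance are computed conditionally on $w$. The distribution
of $w$ serves only to say which treatment vectors are typical. We assume
throughout that $w_1,\dotsc,w_n$ are independent, and write
\begin{equation*}
  e_i=P(w_i=1),\qquad m=Ew,\qquad p_i=\min\{e_i,1-e_i\},\qquad
  V=\sum_{i=1}^n\var(w_i)=\sum_{i=1}^n4p_i(1-p_i).
\end{equation*}
The estimators do not use the propensity scores $e_i$. Assignment is
\emph{balanced} if $e_i=1/2$ for all $i$. We let $S$ be a random set that
contains each $i$ independently with probability $p_i$, and $\xi$ a vector of
independent fair signs. The Euclidean norm is $\norm{\cdot}$, and $K$ denotes an
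absolute constant that may change between occurrences.

\subsection{Linear estimators with nonnegative weights}

If $a'w=1$, the worst-case MSE of $a'Y$ as an estimator of $\sum_ia_iw_i\tau_i$
is $\sigma^2\{\norm{a}^2+G(a)\}$, where
\begin{equation*}
  G(a)=\sigma^{-2}\Big(\sup_{\gamma\in\Gamma}a'Z\gamma\Big)^2\in[0,\infty].
\end{equation*}
The function $G$ is convex, even and homogeneous of degree two. Define
\begin{equation}\label{eq:info}
  \I(w)=\max_{a\in\R^n}\{2a'w-\norm{a}^2-G(a)\},\qquad
  \I^+(w)=\max_{a\colon a_iw_i\ge0\ \forall i}\{2a'w-\norm{a}^2-G(a)\}.
\end{equation}
Maximizing first over the scale of $a$ shows that $\sigma^2/\I(w)$ is the
smallest worst-case MSE of a linear estimator, which AKK's estimator attains.
Likewise, $\sigma^2/\I^+(w)$ is the smallest worst-case MSE with nonnegative
weights. In each case the optimal weights are the maximizer, rescaled so that
$a'w=1$. We have $0\le\I^+(w)\le\I(w)\le n$.

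A standard duality argument shows that the constraint replaces the squared loss
in AKK's propensity score regression by the squared hinge loss.

\begin{lemma}\label{lem:dual}
  Let $\lambda=\sigma^2/C^2$. Then
  \begin{align}
    \I(w)&=\inf_{\pi}\ \norm{w-Z\pi}^2+\lambda\Pen(\pi)^2,\label{eq:primal}\\
    \I^+(w)&=\inf_{\pi}\ \sum_{i=1}^n(1-w_iz_i'\pi)_+^2+\lambda\Pen(\pi)^2.
    \label{eq:hinge}
  \end{align}
  If $\hat\pi$ attains the infimum in \eqref{eq:hinge}, the maximizer defining
  $\I^+(w)$ is $a_i=w_i(1-w_iz_i'\hat\pi)_+$. Formula \eqref{eq:primal} holds
  for every $w\in\R^n$.
\end{lemma}

The weights do not depend on $Y$, so AKK's bias-aware CIs apply to them
unchanged. Our bounds are stated in terms of
\begin{equation*}
  d=n-E\,\I(\xi),
\end{equation*}
the information that the \emph{unconstrained} estimator gives up to the controls
under balanced assignment. We call $d$ the effective degrees of freedom. For a
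set $T$ of units, $d_T$ is the same quantity computed from the rows in $T$
alone, with $\abs{T}$ in place of $n$.

\begin{example}[Quadratic penalty]\label{ex:l2}
  Let $\Pen(\gamma)=\norm{M\gamma}$ for some matrix $M$. This covers the long
  regression, ridge regression and AKK's bound on the partial $R^2$, with or
  without unpenalized baseline controls. Here $\I(w)=n-w'Hw$ with
  $H=Z(Z'Z+\lambda M'M)^{+}Z'$. Hence $d=\tr H\le k$, and $d$ is the rank of $Z$
  in the long regression.
\end{example}

\begin{example}[$\ell_1$ penalty]\label{ex:l1}
  Let $Z=(Z_1,Z_2)$ have $k_1$ and $k_2\ge1$ columns, let the columns of $Z_2$
  have squared norm at most $n$, and set $\Pen(\gamma)=\norm{\gamma_2}_1$. Then
  $G(a)=\norm{Z_2'a}_\infty^2/\lambda$ if $Z_1'a=0$, and $G(a)=\infty$ otherwise.
\end{example}

\begin{remark}[The estimand]
  The optimal nonnegative weights $\omega_i=a_iw_i$ sum to one and satisfy
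  $\sum_i\omega_i^2\le1/\I^+(w)$. A lower bound on $\I^+$ therefore also bounds
  from below the effective number of units over which the estimand averages.
\end{remark}

\begin{remark}[Coding of the treatment]
  Suppose that there is an unpenalized intercept. Finite bias then requires
  $\sum_ia_i=0$, and our constraint says that $2a'Y$ is a weighted mean of the
  treated outcomes minus a weighted mean of the untreated outcomes. If the
  treatment in \eqref{eq:model} is instead coded as $0$ or $1$, the same
  contrasts can be used, with MSE $4\sigma^2/\I$ and $4\sigma^2/\I^+$. In that
  coding, only the treated units need to be constrained. Our lower bounds on
  information apply to this weaker constraint as well. The sharpness statements
  refer to the constraint on both groups.
\end{remark}

\section{Theoretical properties}\label{sec:theory}

Section~\ref{sec:balanced} gives the sharp results, which concern quadratic
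penalties and balanced assignment. Section~\ref{sec:propensity} allows for
arbitrary propensity scores, and Section~\ref{sec:general} for arbitrary
penalties.

\subsection{Balanced assignment under quadratic penalties}\label{sec:balanced}

Under balanced assignment, $E\,\I(w)=n-d$. The constraint at most doubles the
amount subtracted.

\begin{theorem}\label{thm:main}
  Suppose that assignment is balanced.
  \begin{enumerate}
  \item[(i)] For every $Z$ and every quadratic penalty,
    \begin{equation*}
      E\,\I^+(w)\ \ge\ n-2Ed_S\ \ge\ n-2d.
    \end{equation*}
  \item[(ii)] In the long regression, for all $n,k\ge1$,
    \begin{equation*}
      \inf_{Z\in\R^{n\times k}}E\,\I^+(w)=2E(B_n-k)_+,\qquad
      B_n\sim\operatorname{binomial}(n,1/2).
    \end{equation*}
  \end{enumerate}
\end{theorem}

In the long regression, $n-2Ed_S$ is the expected information from splitting the
sample at random, running least squares on each half, and pooling the two
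estimates efficiently. Nonnegative weights thus cost no more than estimating
$\gamma$ twice. The split-sample estimator is only a yardstick, since its own
weights can be negative.

The difficulty in proving part (i) is that the units dropped by \eqref{eq:hinge}
depend on $w$, and they may be the very units that pin down the coefficients.
The next lemma limits how damaging this selection can be.

\begin{lemma}\label{lem:support}
  Suppose that each $u\in\{-1,1\}^n$ is given a set
  $A(u)\subseteq\{1,\dotsc,n\}$ and a value $Q(u)\in\R$ such that
  \begin{equation}\label{eq:improve}
    Q(\tilde u)>Q(u)\quad\text{whenever $\tilde u\ne u$ and $\tilde u$ agrees
      with $u$ on $A(u)$.}
  \end{equation}
  Then $E\phi(A(w))\ge E\phi(S)$ for every function $\phi$ that is increasing
  with respect to inclusion. The propensity scores may be arbitrary.
\end{lemma}

In our application, $A(u)$ is the set of units with nonzero weight, and $Q(u)$
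is the optimized objective. Condition \eqref{eq:improve} holds because switching
the treatment of a discarded unit leaves the old weights available and makes
that unit useful. We show that the expected unnormalized weight of a unit is at
least one minus its leverage among the retained units. By the lemma, this
leverage is on average no larger than in a random half of the sample.

A bound on the mean leaves open that $\I^+$ collapses for a sizable fraction of
assignments. Bounded-difference inequalities do not exclude this, because
changing one treatment can make the groups separable. The next theorem does.

\begin{theorem}\label{thm:prob}
  Suppose that assignment is balanced, the penalty is quadratic, and $n\ge2$.
  For every $Z$ and every $\delta\in(0,1/2]$, with probability at least
  $1-\delta$,
  \begin{equation*}
    \I^+(w)\ge n-2d-n\Big(\delta+K\frac{\log(1/\delta)}{\log n}\Big).
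  \end{equation*}
  Consequently, along any sequence of designs and quadratic penalties with
  $d/n\to\kappa<1/2$,
  \begin{equation}\label{eq:ratio}
    \frac{\I^+(w)}{\I(w)}\ge\frac{1-2\kappa}{1-\kappa}+o_p(1).
  \end{equation}
  For each such $\kappa$, some sequence of long regressions gives equality in
  \eqref{eq:ratio}.
\end{theorem}

In the long regression, the CI length is proportional to the inverse square root
of the information. In large samples, nonnegative weights therefore lengthen the
CI by at most $6.1\%$ when $k=n/10$, and by at most $15.5\%$ when $k=n/5$.

\begin{remark}[Complete randomization]
  The bound \eqref{eq:ratio} also holds when exactly $n/2$ units are treated.
  Such an assignment can be generated by flipping coins, in a random order of
  the units, until one group is full. The first $n-r$ units follow their coins
  with probability at least $1-2\exp(-r^2/(2n))$. Applying the theorem to these
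  units, with $r=\lceil n^{2/3}\rceil$, gives $\I^+\ge n-2d-o_p(n)$. The
  assignment differs from $n$ independent flips in $o_p(n)$ places, so that
  $\I=n-d+o_p(n)$ as before.
\end{remark}

\subsection{Unknown propensity scores}\label{sec:propensity}

For general $e_i$, we compare $\I^+(w)$ with $\norm{w-m}^2$. Its mean $V$ is the
fixed-design counterpart of the information bound in the homoskedastic partially
linear model \citep{chamberlain}.

\begin{theorem}\label{thm:propensity}
  For every $Z$, every quadratic penalty and all $e_1,\dotsc,e_n\in[0,1]$,
  \begin{equation*}
    E\big(\norm{w-m}^2-\I^+(w)\big)_+\le4(d+1).
  \end{equation*}
  In particular, $E\,\I^+(w)\ge V-4(d+1)$, and $\I^+(w)\ge(1-o_p(1))V$ whenever
  $(d+1)/V\to0$.
\end{theorem}

If $m$ lies in the span of the unpenalized controls, then
$\I(w)\le\norm{w-m}^2$, and the last statement gives $\I^+/\I\to1$ in
probability. Otherwise $\I$ can exceed $V$ by an arbitrary factor, because the
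unconstrained estimator also exploits the nonlinearity of the propensity score.
The theorem does not promise to preserve that part of the information.

The condition $d=o(V)$ cannot be weakened to $d=o(n)$.

\begin{example}[Rare treatment]\label{ex:rare}
  Let $e_i=p$ for all $i$, and take the long regression on
  $z_i=(1,i,\dotsc,i^{k-1})'$ with $k\le n$. If $w_1,\dotsc,w_n$ changes sign at
  most $k-1$ times, some polynomial of degree below $k$ has the signs of $w$,
  and \eqref{eq:hinge} gives $\I^+(w)=0$. The number of sign changes has mean at
  most $V/2$ and variance $O(V)$. Hence $P(\I^+=0)\to1$ if $V\to\infty$ and
  $k\ge(1/2+\epsilon)V$ for a fixed $\epsilon>0$. This shows that the constant
  $4$ in Theorem~\ref{thm:propensity} cannot be replaced by a number below $2$.
  Meanwhile $E\,\I=V(1-k/n)$, so least squares loses almost nothing when
  $p\to0$ and $k\asymp V$.
\end{example}

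\subsection{General penalties}\label{sec:general}

The proof of Theorem~\ref{thm:main} works with leverages, and so requires a
quadratic penalty. For other penalties we use a different argument, which
replaces the constrained units one at a time. Let $\bar d_T$ denote $d_T$
computed after adding $m$ to the model as an unpenalized control.

\begin{theorem}\label{thm:general}
  Let $Z$, the seminorm $\Pen$ and the propensity scores be arbitrary.
  \begin{enumerate}
  \item[(i)] $E(\norm{w-m}^2-\I^+(w))_+\le16E\bar d_S$. Under balanced
    assignment, $E\,\I^+(w)\ge n-4Ed_S$.
  \item[(ii)] With the convention $0\cdot\log(n/0)=0$,
    \begin{equation*}
      E\big(\norm{w-m}^2-\I^+(w)\big)_+\le K\{1+d+d\log(n/d)\}.
    \end{equation*}
  \end{enumerate}
\end{theorem}

Part (ii) compares the two estimators on the same sample. It yields the first
statement below, and part (i) yields the second.

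\begin{corollary}\label{cor:general}
  Let $n\to\infty$, with the design, the penalty and $C$ depending on $n$.
  \begin{enumerate}
  \item[(i)] Under balanced assignment, $\I^+(w)/n\to1$ in probability if and
    only if $\I(w)/n\to1$ in probability.
  \item[(ii)] In Example~\ref{ex:l1}, suppose that $k_1/n\to0$ and that $V/n$ is
    bounded away from zero. Then the worst-case MSE with nonnegative weights is
    $O_p\big(\{\sigma^2+C^2\log(2k_2)\}/n\big)$.
  \end{enumerate}
\end{corollary}

The rate in part (ii) is the high-dimensional rate that AKK (Theorem 4.2) obtain
without the constraint.

Two gaps remain. We do not know whether the logarithm in
Theorem~\ref{thm:general}(ii) is needed, or where between $2$ and $4$ the best
constant in Theorem~\ref{thm:propensity} lies.

\section{Comparison with other responses to negative weights}\label{sec:comparison}

\citet{bh} observe that when the controls span the expected treatment, the
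regression weights are positive after averaging over assignments. That argument
concerns an unconditional estimand and needs a linear propensity score. The
weights studied here are nonnegative for the assignment that actually occurred,
which is the one on which a bias-aware CI conditions. Our bounds also need no
model for the propensity score.

Both arguments do rely on random variation in the treatment. In a sharp
regression discontinuity design, or a staggered adoption design with fixed
adoption dates, $V=0$ and our bounds say nothing. They also depend on letting
the estimand move with the weights. For a target fixed in advance, one can bound
the heterogeneity, as \citet{kwonsun} do, or penalize extrapolation, as
\citet{arbour} do. If any convex average of the effects will serve, our results
show that neither step is needed when the effective number of controls is small
relative to $V$.

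\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:dual}}

Optimizing over the scale of $\pi$ gives
$G(a)=\sup_\pi\{2a'Z\pi-\lambda\Pen(\pi)^2\}$. For $f\in\R$,
\begin{equation*}
  (w_i-f)^2=\max_{t\in\R}\{2t(w_i-f)-t^2\},\qquad
  (1-w_if)_+^2=\max_{tw_i\ge0}\{2t(w_i-f)-t^2\},
\end{equation*}
and the second maximum is attained only at $t=w_i(1-w_if)_+$. The problems in
\eqref{eq:info} are therefore the Fenchel duals of \eqref{eq:primal} and
\eqref{eq:hinge}. The losses and the penalty are finite convex functions, so
there is no duality gap and the dual maxima are attained. The formula for the
maximizer is the saddle point condition.\qed

\subsection{Proof of Lemma~\ref{lem:support}}

It is enough to show that $P(A(w)\in\mathcal D)\le P(S\in\mathcal D)$ for every
family $\mathcal D$ that is closed under taking subsets.

Suppose first that assignment is balanced, and let
$\mathcal U=\{u\colon A(u)\in\mathcal D\}$. For $u\in\mathcal U$, define a
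function on $\{-1,1\}^n$ by
\begin{equation*}
  q_u(x)=\prod_{i\in A(u)}(1+u_ix_i).
\end{equation*}
Each $q_u$ lies in the span of the monomials $\prod_{i\in T}x_i$ with
$T\in\mathcal D$. We have $q_u(u)>0$. If $\tilde u\ne u$ and
$Q(\tilde u)\le Q(u)$, then by \eqref{eq:improve} the two vectors differ
somewhere on $A(u)$, and so $q_u(\tilde u)=0$. When $\mathcal U$ is ordered by
the value of $Q$, the matrix $(q_u(\tilde u))_{u,\tilde u\in\mathcal U}$ is thus
triangular with a nonzero diagonal. The functions $q_u$ are linearly
independent, and $\abs{\mathcal U}\le\abs{\mathcal D}$. Dividing by $2^n$ proves
the claim.

In general, draw a set $F$ that contains each $i$ independently with probability
$2p_i$. Let $w_i$ be a fair sign for $i\in F$, and let it take its more likely
value for $i\notin F$. This gives $w$ the right distribution. Given $F$, the
maps $w_F\mapsto A(w)\cap F$ and $w_F\mapsto Q(w)$ satisfy \eqref{eq:improve}.
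By the balanced case, $A(w)\cap F$ is stochastically larger than a uniformly
random subset of $F$. Unconditionally, such a subset is distributed as $S$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

We begin with a bound on the expected weight of a single unit, which holds for
arbitrary propensity scores. For a matrix $\Omega$, let $\Omega_T^{-1}$ be the
inverse of its principal submatrix indexed by $T$.

\begin{lemma}\label{lem:unit}
  Let $\Omega$ be positive definite, and let $a(w)$ maximize $2a'w-a'\Omega a$
  subject to $a_jw_j\ge0$ for all $j$. Then, for each $i$,
  \begin{equation*}
    E[(w_i-m_i)a_i(w)]\ge\var(w_i)\,E\big[(\Omega_{S\cup\{i\}}^{-1})_{ii}\big].
  \end{equation*}
\end{lemma}

\begin{proof}
  \emph{Step 1: freeing unit $i$.} For $y\in\R$ and a sign vector
  $u=(u_j)_{j\ne i}$, let $b(y,u)$ be the unique maximizer of
  \begin{equation*}
    2yb_i+2\sum_{j\ne i}u_jb_j-b'\Omega b\qquad\text{subject to $u_jb_j\ge0$
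      for $j\ne i$.}
  \end{equation*}
  Let $Q_y(u)$ be the maximum, $A_y(u)=\{j\ne i\colon b_j(y,u)\ne0\}$, and
  $\rho(y)=b_i(y,w_{-i})$. If $w_i\rho(w_i)\ge0$, then $b(w_i,w_{-i})$ satisfies
  all $n$ constraints, and so it equals $a(w)$. Otherwise
  $w_i\rho(w_i)<0\le w_ia_i(w)$. Since $w_i(w_i-m_i)\ge0$, both cases give
  $(w_i-m_i)a_i(w)\ge(w_i-m_i)\rho(w_i)$. Averaging over $w_i$,
  \begin{equation}\label{eq:cov}
    E[(w_i-m_i)a_i(w)\mid w_{-i}]\ge\var(w_i)\,\frac{\rho(1)-\rho(-1)}{2}.
  \end{equation}

  \emph{Step 2: the slope of $\rho$.} For a set $A$, put
  $\phi(A)=(\Omega_{A\cup\{i\}}^{-1})_{ii}$. This is the maximum of
  $2b_i-b'\Omega b$ over vectors supported on $A\cup\{i\}$, so $\phi$ is
  increasing. If $A_y(u)=A$, the first-order conditions give
  $b_T=\Omega_T^{-1}x_T$, where $T=A\cup\{i\}$, $x_i=y$ and $x_j=u_j$ for
  $j\in A$. The sign conditions on $A$ and the Kuhn--Tucker conditions outside
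  $T$ are then linear inequalities in $y$. For fixed $u$, the set
  $\{y\colon A_y(u)=A\}$ is therefore an interval, on which $b_i(y,u)$ is affine
  with slope $\phi(A)$. The maximizer is continuous in $y$ by strong concavity.
  Hence
  \begin{equation}\label{eq:slope}
    \rho(1)-\rho(-1)=\int_{-1}^1\phi(A_y(w_{-i}))\,dy.
  \end{equation}

  \emph{Step 3: the retained units.} Fix $y$. We check \eqref{eq:improve} for
  $A_y$ and $Q_y$. Let $\tilde u\ne u$ agree with $u$ on $A_y(u)$. The vector
  $b=b(y,u)$ is feasible for $\tilde u$, and has the same objective value there.
  Choose $j$ with $\tilde u_j=-u_j$, so that $b_j=0$. In the problem for $u$,
  moving $b_j$ in the direction $u_j$ changes the objective at the rate
  $2\{1-u_j(\Omega b)_j\}$, which is nonpositive by optimality. In the problem
  for $\tilde u$, moving $b_j$ in the direction $\tilde u_j$ is feasible and
  changes the objective at the rate $2\{1+u_j(\Omega b)_j\}\ge4$. Thus
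  $Q_y(\tilde u)>Q_y(u)$.

  Lemma~\ref{lem:support}, applied to the units other than $i$, now gives
  $E\phi(A_y(w_{-i}))\ge E\phi(S\setminus\{i\})$ for every $y$. Combining this
  with \eqref{eq:cov} and \eqref{eq:slope} proves the lemma.
\end{proof}

\paragraph{Part (i).} Add $\epsilon\norm{\pi}^2$ to the objectives in
\eqref{eq:primal} and \eqref{eq:hinge}. As $\epsilon\downarrow0$, the infima
decrease to their original values, in the full sample and in every subsample. We
may therefore assume that $M'M$ is positive definite. Then
$\norm{a}^2+G(a)=a'\Omega a$, where
\begin{equation}\label{eq:Omega}
  \Omega=I_n+Z(\lambda M'M)^{-1}Z',\qquad d_T=\abs{T}-\tr\Omega_T^{-1}.
\end{equation}
Thus $d_T$ is the sum of $1-1/\nu$ over the eigenvalues $\nu\ge1$ of $\Omega_T$.
Cauchy's interlacing theorem gives $d_T\le d$, and this inequality survives the
limit $\epsilon\downarrow0$.

The constraint set is a cone, so $w'a(w)=a(w)'\Omega a(w)=\I^+(w)$. The event
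$\{i\in S\}$ has probability $1/2$ and is independent of $S\cup\{i\}$. By
Lemma~\ref{lem:unit} with $m=0$,
\begin{equation*}
  E\,\I^+(w)\ge\sum_{i=1}^nE\big[(\Omega_{S\cup\{i\}}^{-1})_{ii}\big]
  =2E\tr\Omega_S^{-1}=2E(\abs{S}-d_S)=n-2Ed_S.
\end{equation*}

\paragraph{Part (ii).} In the long regression, $d_S\le\min\{\abs{S},k\}$. Part
(i) then gives $E\,\I^+\ge2E(\abs{S}-k)_+$, and $\abs{S}$ is distributed as
$B_n$.

For the reverse inequality, take $x_1,\dotsc,x_n\in\R^k$ such that any $k$ or
fewer of them are linearly independent, and set $z_i=t^ix_i$ with $0<t<1$. Let
$J$ be the largest $j\le n$ for which some $\pi$ satisfies $w_ix_i'\pi\ge1$ for
all $i\le j$. Evaluate \eqref{eq:hinge} at $t^{-J}\pi$. The terms with $i\le J$
vanish, and each of the others tends to one as $t\downarrow0$. Hence, for every
$w$,
\begin{equation}\label{eq:extremal}
  \limsup_{t\downarrow0}\I^+(w)\le n-J.
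\end{equation}
By \citet[Theorem 1]{cover}, exactly $2\sum_{l=0}^{k-1}\binom{j-1}{l}$ of the
$2^j$ sign patterns on $x_1,\dotsc,x_j$ are produced by linear functions. So
$P(J<j)=P(B_{j-1}\ge k)$, where $B_j$ counts the heads in the first $j$ tosses
of a fair coin. Toss $j$ increases $(B_j-k)_+$ by one exactly when it is a head
and $B_{j-1}\ge k$. Therefore
\begin{equation*}
  E(n-J)=\sum_{j=1}^nP(B_{j-1}\ge k)=2E(B_n-k)_+.\tag*{\qedsymbol}
\end{equation*}

\subsection{Proof of Theorem~\ref{thm:prob}}

We use the following theorem of \citet{kkl}. There is an absolute constant $c>0$
such that, for every $\mathcal B\subseteq\{-1,1\}^n$ with uniform probability
$\mu$, there is a coordinate whose reversal changes membership in $\mathcal B$
with probability at least $c\mu(1-\mu)(\log n)/n$.

Let $L$ be any number for which $\mathcal B=\{w\colon\I^+(w)<L\}$ has
probability greater than $\delta$. Then $L>0$. For a set $F$ of units, let
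$\mathcal B_F$ consist of the vectors that agree outside $F$ with some element
of $\mathcal B$. If $P(\mathcal B_F)=\mu<1$, the theorem just quoted gives an
$i$ such that
\begin{equation*}
  P(\mathcal B_{F\cup\{i\}})\ge\mu+\eta\mu(1-\mu),\qquad\eta=\frac{c\log n}{2n}.
\end{equation*}
Adding $i$ to $F$ thus multiplies the odds $\mu/(1-\mu)$ by at least $1+\eta$.
Starting from $F=\emptyset$ and repeating this step, we reach a set with
$P(\mathcal B_F)\ge1-\delta$ and $\abs{F}\le Kn\log(1/\delta)/\log n$.

Let $\I^+_{-F}$ be the constrained information in the sample with $F$ deleted.
Weights that vanish on $F$ are admissible whatever the treatments in $F$ are.
Hence $\I^+_{-F}<L$ on $\mathcal B_F$, and $\I^+_{-F}\le n$ everywhere. Applying
Theorem~\ref{thm:main}(i) to the smaller sample, and using $d_T\le d$,
\begin{equation*}
  n-\abs{F}-2d\le E\,\I^+_{-F}<L+\delta n.
\end{equation*}
So $L$ exceeds the stated bound, which proves the first claim.

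Since $\I=n-w'Hw$ and $\var(w'Hw)\le2\tr H^2\le2n$, we have
$\I/n=1-\kappa+o_p(1)$. This gives \eqref{eq:ratio}. For equality, use the
design in \eqref{eq:extremal} with $k/n\to\kappa$, and with $t=t_n$ so small
that $\I^+\le n-J+1$ for all $w$. Because $P(J<j)=P(B_{j-1}\ge k)$, the ratio
$J/n$ tends to $2\kappa$ in probability.\qed

\subsection{Proof of Theorem~\ref{thm:propensity}}

Let $\bar\I^+$ be the constrained information after adding $m$ as an unpenalized
control. By \eqref{eq:hinge}, $\bar\I^+\le\I^+$. Using $m$ as the vector of
fitted values shows that $\bar\I^+\le\norm{w-m}^2$ as well. Hence, for any
penalty,
\begin{equation}\label{eq:augment}
  E\big(\norm{w-m}^2-\I^+\big)_+\le E\big(\norm{w-m}^2-\bar\I^+\big)
  =V-E\,\bar\I^+.
\end{equation}
As before, we may assume that $M'M$ is positive definite. Penalize the squared
coefficient on $m$ with weight $\epsilon>0$. The resulting information
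$\bar\I^+_\epsilon$ decreases to $\bar\I^+$ as $\epsilon\downarrow0$. It
corresponds to the matrix $\bar\Omega=\Omega+mm'/\epsilon$, with $\Omega$ as in
\eqref{eq:Omega}.

The matrix $\Omega_T^{-1}-\bar\Omega_T^{-1}$ has rank at most one and
eigenvalues in $[0,1]$. Therefore
$\abs{T}-\tr\bar\Omega_T^{-1}\le d_T+1\le d+1$. The maximizer $a=a(w)$ satisfies
$(m'a)^2\le\epsilon\,a'\bar\Omega a\le\epsilon n$. Put
$h_i=1-(\bar\Omega_{S\cup\{i\}}^{-1})_{ii}\ge0$. By Lemma~\ref{lem:unit} and
$\var(w_i)\le4p_i$,
\begin{equation*}
  E\,\bar\I^+_\epsilon=E[(w-m)'a]+E[m'a]\ge V-4\sum_{i=1}^np_iEh_i
  -\sqrt{\epsilon n}.
\end{equation*}
Since $h_i$ is independent of the event $\{i\in S\}$, we have
$\sum_ip_iEh_i=E(\abs{S}-\tr\bar\Omega_S^{-1})\le d+1$. Letting
$\epsilon\downarrow0$ proves the bound. The last assertion follows from Markov's
inequality and $\var(\norm{w-m}^2)\le4V$.\qed

\subsection{Proof of Theorem~\ref{thm:general}}

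Adding $m$ as an unpenalized control replaces $G$ by the function $\bar G$ that
equals $G(a)$ when $m'a=0$ and is infinite otherwise. For a set $T$ and
$x\in\R^T$, let
\begin{equation*}
  \bar\Delta_T(x)=\min_{a\in\R^T}\{\norm{a-x}^2+\bar G(a)\},
\end{equation*}
where $a$ is extended by zeros. This function is convex and homogeneous of
degree two, and $\bar d_T=E\bar\Delta_T(\xi_T)$. We use the contraction
principle in the following form: if $f$ is convex, then
$Ef(\theta_1\xi_1,\dotsc,\theta_n\xi_n)$ is even and convex in each $\theta_i$,
and hence increasing in each $\abs{\theta_i}$.

\paragraph{Part (i).} Give the units independent random cost functions
$c_i\colon\R\to[0,\infty]$, each of one of two types. Let $\theta_i=4(1-p_i)$.
\begin{enumerate}
\item[] Type 1: $c_i(t)=(t-w_i+m_i)^2$ if $tw_i\ge0$, and $c_i(t)=\infty$
  otherwise.
\item[] Type 2: $c_i(t)$ is $(t-\theta_i)^2$ or $(t+\theta_i)^2$, with
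  probability $p_i/2$ each. With the remaining probability, $c_i(0)=0$ and
  $c_i(t)=\infty$ for $t\ne0$.
\end{enumerate}
Let $\Psi=\inf_a\{\sum_ic_i(a_i)+\bar G(a)\}$. If all units are of type 1, then
$\Psi=\norm{w-m}^2-\bar\I^+$. If all are of type 2, then $\Psi$ is distributed
as $\bar\Delta_S((\theta_i\xi_i)_{i\in S})$, with $\xi$ independent of $S$. By
contraction, its mean is then at most $\max_i\theta_i^2\cdot E\bar d_S$. We
always have $\theta_i\le4$, while $\theta_i=2$ and $m=0$ under balanced
assignment. In view of \eqref{eq:augment}, it remains to show that switching one
unit $i$ from type 1 to type 2 cannot decrease $E\Psi$.

Condition on the other costs, and let
\begin{equation*}
  h(t)=\inf\Big\{\sum_{j\ne i}c_j(a_j)+\bar G(a)\colon a_i=t\Big\}.
\end{equation*}
This function is convex, nonnegative and finite at zero, and
$\Psi=\inf_t\{c_i(t)+h(t)\}$. Reflecting $t$ if necessary, assume that
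$e_i=p\le1/2$. Write $\theta=\theta_i$ and $r=p/(1-p)\le1$. Then $w_i-m_i$
equals $\theta/2$ with probability $p$, and $-r\theta/2$ otherwise. Under type
2, the conditional mean of $\Psi$ is the infimum over $s_1,s_2\in\R$ of
\begin{equation}\label{eq:type2}
  \frac p2\{(s_1-\theta)^2+(s_2+\theta)^2\}+\frac p2\{h(s_1)+h(s_2)\}+(1-p)h(0).
\end{equation}
Fix $s_1$ and $s_2$, with positive and negative parts $s_j^+,s_j^-\ge0$, and let
$\alpha=s_1^++s_2^+$ and $\beta=s_1^-+s_2^-$. Under type 1, choose $t=\alpha/2$
if $w_i=1$, and $t=-r\beta/2$ if $w_i=-1$. This choice has the required sign.
Since $(1-p)r^2\le p$,
\begin{equation*}
  Ec_i(t)\le\frac p4\{(\alpha-\theta)^2+(\beta-\theta)^2\}
  \le\frac p2\{(s_1-\theta)^2+(s_2+\theta)^2\}.
\end{equation*}
For the second inequality, note that $\psi(s)=(s^+,s^-)$ is 1-Lipschitz, and that
$(\alpha-\theta,\beta-\theta)$ is the sum of $\psi(s_1)-\psi(\theta)$ and
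$\psi(s_2)-\psi(-\theta)$. Next, by convexity and the identity
$h(s^+)+h(-s^-)=h(s)+h(0)$,
\begin{align*}
  Eh(t)&\le\frac p2\sum_{j=1}^2\{h(s_j^+)+h(-s_j^-)\}+(1-2p)h(0)\\
       &=\frac p2\{h(s_1)+h(s_2)\}+(1-p)h(0).
\end{align*}
The conditional mean of $\Psi$ under type 1 is therefore at most
\eqref{eq:type2} for all $s_1$ and $s_2$, as required.

\paragraph{Part (ii).} Let $U=\{\pi\colon\norm{Z\pi}^2+\lambda\Pen(\pi)^2\le1\}$
and $N(x)=\sup_{\pi\in U}x'Z\pi$. Then $N$ is a seminorm with $N(x)\le\norm{x}$.
Optimizing over the scale of $\pi$ in \eqref{eq:primal} gives
$\norm{x}^2-\I(x)=N(x)^2$. Thus $d=EN(\xi)^2$. Let $d_*=EN(g)^2$, where $g$ is
standard normal in $\R^n$. By part (i), it suffices to prove that
\begin{equation}\label{eq:twobounds}
  d_*\le2d+4d\log(n/d),\qquad\bar d_T\le K(1+d+d_*)\quad\text{for all $T$.}
\end{equation}

\emph{Step 1: the first bound.} If $d=0$, then $N\equiv0$. Otherwise, let $g^t$
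be $g$ with its coordinates clipped to $[-t,t]$. Contraction gives
$EN(g^t)^2\le t^2d$, and $E\norm{g-g^t}^2\le n\exp(-t^2/2)$. Hence
$d_*\le2t^2d+2n\exp(-t^2/2)$. Take $t^2=2\log(n/d)$.

\emph{Step 2: a subspace on which the penalty controls the fit.} The $M^*$ bound
\citep[Theorem 9.4.2]{vershynin} states that, for a bounded set
$D\subset\R^n$ and an $l\times n$ standard normal matrix $R$, the expected
diameter of $D\cap\ker R$ is at most $Kl^{-1/2}E\sup_{f\in D}g'f$. Apply it to
$D=ZU$, which contains zero and has $E\sup_{f\in D}g'f\le\sqrt{d_*}$. We obtain
a matrix $R$ with $l\le K(1+d_*)$ rows such that $\norm{Z\pi}^2\le1/2$ whenever
$\pi\in U$ and $RZ\pi=0$. By homogeneity,
\begin{equation}\label{eq:kernel}
  RZ\pi=0\quad\text{implies}\quad\norm{Z\pi}^2\le\lambda\Pen(\pi)^2.
\end{equation}

\emph{Step 3: the second bound.} Fix $T$, and define
\begin{equation*}
  W=\{(\pi,s)\in\R^{k+1}\colon\norm{(Z\pi+sm)_T}^2+\lambda\Pen(\pi)^2\le1\}.
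\end{equation*}
For $D\subseteq W$, let $\mathcal R(D)=E\sup_{(\pi,s)\in D}\xi_T'(Z\pi+sm)_T$.
As above, $\bar\Delta_T(\xi_T)$ is the square of the supremum over $W$. The
Khintchine--Kahane inequality then gives $\bar d_T\le K\mathcal R(W)^2$.

Let $L(\pi,s)=(RZ\pi,s)\in\R^{l+1}$ and $W_0=W\cap\ker L$. If $(\pi,0)\in W_0$,
then $\pi\in\sqrt2\,U$ by \eqref{eq:kernel}. Jensen's inequality, applied to the
signs outside $T$, gives $\mathcal R(W_0)\le\sqrt2\,EN(\xi)\le\sqrt{2d}$.

The set $LW$ is the unit ball of a seminorm on a space of dimension at most
$l+1$. By the usual volume argument, applied modulo the null space of this
seminorm, there is a set $\Lambda\subset W$ of at most $9^{l+1}$ points with
$LW\subseteq L\Lambda+\frac14LW$. So for each $x\in W$ there are $x_0\in\Lambda$
and $x_1\in W$ such that $x-x_0-x_1/4$ lies in $\ker L$. This vector also lies
in $\frac94W$. Hence $W\subseteq\Lambda+\frac14W+\frac94W_0$. Each point of
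$\Lambda$ gives a Rademacher sum whose coefficients have norm at most one, so
the maximal inequality for a finite set yields
\begin{equation*}
  \mathcal R(W)\le\sqrt{2(l+1)\log9}+\tfrac14\mathcal R(W)+\tfrac94\sqrt{2d}.
\end{equation*}
Since $\mathcal R(W)\le\sqrt n$ is finite, we may rearrange to get
$\mathcal R(W)^2\le K(1+l+d)$. This proves \eqref{eq:twobounds}.\qed

\subsection{Proof of Corollary~\ref{cor:general}}

For part (i), recall that $0\le\I^+\le\I\le n$, which gives one direction. If
$\I/n\to1$ in probability, then $d/n\to0$. Theorem~\ref{thm:general}(ii) then
gives $E(n-\I^+)=o(n)$.

For part (ii), bound $\bar\Delta_T(\xi_T)$ by taking $a$ to be the residual from
projecting $\xi_T$ on $(Z_1,m)$ in the subsample $T$. Then
$E\norm{a-\xi_T}^2\le k_1+1$. Each coordinate $X_j$ of $Z_2'a$ is a Rademacher
sum whose coefficients have squared norm at most $n$, so that
$E\exp(X_j^2/(4n))\le2$. Hence $E\norm{Z_2'a}_\infty^2\le4n\log(2k_2)$, and
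\begin{equation*}
  \bar d_T\le k_1+1+4n\log(2k_2)\,C^2/\sigma^2.
\end{equation*}
Fix $\delta>0$, and apply Theorem~\ref{thm:general}(i) with the penalty bound
$C_0=c\sigma/\sqrt{\log(2k_2)}$. Choose $c>0$ small enough, depending only on
$\delta$ and the lower bound for $V/n$. By Markov's inequality and
$\norm{w-m}^2/V\to1$, the constrained information at $C_0$ is then at least
$V/2$ with probability at least $1-\delta-o(1)$. Changing the bound from $C_0$
to $C$ multiplies the worst-case MSE of any given weights by at most
$\max\{1,C^2/C_0^2\}$. On the same event, the optimal MSE at $C$ is therefore at
most $2\{\sigma^2+C^2\log(2k_2)/c^2\}/V$.\qed

\end{document}
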